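# Presolving the linear threshold influence maximization problem to a formulation of nearly linear size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for the influence maximization problem (IMP) work with a covering formulation that has one constraint for each node and scenario. Known presolving methods reduce it to linear size, independently of the number of scenarios, on one-way bipartite networks under the linear threshold model (LTM). We show that, up to a factor $1-\varepsilon$, a reduction to nearly linear size is possible on every LTM network. We introduce two presolving methods, path aggregation and level resampling. For a network with $n$ nodes they produce, in randomized polynomial time, a formulation with $n(\log n/\varepsilon)^{O(1)}$ nonzeros. Its objective is within a factor $1-\varepsilon$ of that of the formulation with all scenarios, simultaneously at every integer and every fractional seed vector. Optimal values and linear programming bounds are therefore preserved under arbitrary constraints on the seeds. The previous size bound for such a guarantee on seed sets was quadratic in $n$, and quadratic size is necessary under the independent cascade model.

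**Mathematics Subject Classification** 90C10 · 90C15

## 1 Introduction

Let $\sigma(S)$ be the expected number of nodes of a network that are eventually activated by a seed set $S$. The *influence maximization problem* (IMP) is
$$\max\{\sigma(S): S\subseteq\mathcal V,\ |S|\le K\}.$$
Its variants replace the cardinality bound by a budget or by other side constraints, or minimize the cost of reaching a prescribed influence.

Such problems are commonly solved as mixed integer programs built on sampled scenarios. These programs have strong linear programming (LP) relaxations, but they grow with the product of the network size and the number of scenarios. We ask how much of this size is necessary.

### 1.1 Literature review

Kempe et al. [10] introduced the IMP under the *independent cascade model* (ICM) and the *linear threshold model* (LTM), and described both models by random live-arc graphs. Wu and Küçükyavuz [18] solved the sampled problem by constraint generation. Güney et al. [8] solved it as a *stochastic maximal covering location problem* (SMCLP), and Li et al. [14] built integer programs on the sampled reachability sets of Borgs et al. [3].

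Our starting point is the work of Chen et al. [4] on presolving the SMCLP. They proposed the *strongly connected nodes aggregation* (SCNA) and the *isomorphic nodes aggregation* (INA). On one-way bipartite networks under the LTM, they proved that the presolved formulation has size $O(|\mathcal V|+|\mathcal A|)$ whatever the number of scenarios [4, Theorem 4.1]. On general LTM networks they observed only small gains, and they asked for stronger methods. Cycles are a basic obstacle. On acyclic networks the activation probabilities satisfy a linear recursion, whereas in general evaluating $\sigma$ under the LTM is #P-hard [5].

Sparsification of sums of submodular functions [9, 11] shows that $\tilde O(n/\varepsilon^2)$ weighted reachability sets approximate $\sigma$ on all seed sets, where $n=|\mathcal V|$ and $\tilde O$ hides logarithmic factors. Each set can have $\Omega(n)$ elements, so the resulting size is $\tilde O(n^2/\varepsilon^2)$. Chierichetti et al. [6] showed that quadratic size is necessary for general coverage functions.

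For one prescribed cardinality bound, the sketch of Bateni et al. [2] has nearly linear size and retains near-optimal solutions. A $(1-1/e-\varepsilon)$-approximation can also be found in nearly linear time [16, 19]. These results do not represent the objective on all seed sets. Spectral sparsifiers of directed chains [1] concern ordinary random walks, whereas the walk behind the LTM stops at its first self-intersection.

### 1.2 Contributions and outline

- We prove that every LTM network has a formulation with $n(\log n/\varepsilon)^{O(1)}$ nonzeros that approximates the complete SMCLP within a factor $1-\varepsilon$ at every point of $[0,1]^{\mathcal V}$ (Theorem 3.1). Its size depends on neither the number of scenarios, the number of arcs, nor $K$. Its dependence on $n$ is optimal up to logarithmic factors.
- We prove a structural property of the LTM. Every seed set $S$ has a subset that retains a $1-\delta$ fraction of its influence and whose individual influences sum to $O(\sigma(S)/\delta^2)$ (Lemma 4.4).
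- We show that selecting scenarios and applying the SCNA and INA cannot achieve subquadratic size, even on a tree (Proposition 2.1). Under the ICM, no formulation can (Proposition 5.2).

Several tools are borrowed. Alternating elimination with resampling follows approximate Gaussian elimination [12]. Lemma 4.1 is the standard loop-erasure decomposition [13]. The second sample in Section 4.3 adapts the ghost sample of [17].

Section 2 gives the formulation. Section 3 presents the two presolving methods and the main theorem, which is proved in Section 4. Section 5 treats side constraints and the ICM, and Section 6 concludes.

## 2 Propagation models and problem formulation

Let $\mathcal G=(\mathcal V,\mathcal A)$ be a directed graph without self-loops. Under the LTM, the arcs have weights $b_{ij}\ge0$ with $\sum_i b_{ij}\le1$. A scenario $\omega$ is generated by letting each node $j$ independently select at most one incoming arc, with $(i,j)$ selected with probability $b_{ij}$. Under the ICM, each arc is selected independently with its own probability.

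Let $p^\omega$ be the probability of $\omega$, and let $\mathcal R(\mathcal G^\omega,i)$ be the set of nodes from which $i$ can be reached along selected arcs. For a vector $y$ and a set $R$, write $y(R)=\sum_{v\in R}y_v$. The SMCLP is
$$\max\Big\{\sum_{\omega}p^\omega\sum_i z_i^\omega:\ z_i^\omega\le y(\mathcal R(\mathcal G^\omega,i)),\ \ z_i^\omega\le1,\ \ y(\mathcal V)\le K,\ \ y\in\{0,1\}^{\mathcal V}\Big\}.\tag{1}$$
We call it *complete* if it contains all scenarios. Projecting out $z$ gives the objective
$$F(y)=\sum_\omega p^\omega\sum_i\min\{1,y(\mathcal R(\mathcal G^\omega,i))\},\qquad y\in[0,1]^{\mathcal V}.$$
We have $F(\mathbf 1_S)=\sigma(S)$, and the values of $F$ at fractional points determine the LP relaxation.

The SCNA and INA merge constraints of (1) that have identical reachability sets. The next proposition shows the limits of this approach. Both examples are trees, so the difficulty is not caused by the number of arcs.

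**Proposition 2.1.** *For every $k$ there are LTM networks with at most $2k+1$ nodes that have the following properties.*

*(i) In the first, every probability distribution on scenarios that credits each single seed with at least half of its influence yields at least $k^2$ constraints after the SCNA and INA.*

*(ii) In the second, suppose that $g(S)=\sum_i w_i\mathbf 1[C_i\cap S\ne\emptyset]$, with $w_i\ge0$, satisfies $(1-\varepsilon)\sigma\le g\le\sigma$. Then $\sum_i|C_i|\ge(1-3\varepsilon)k^2$.*

*Proof.* (i) Take arcs $(a_i,h)$ of weight $1/k$ and arcs $(h,d_j)$ of weight $1$, for $i,j\le k$. Then $\sigma(\{a_i\})>2$. The estimate is $1$ if the scenario selecting $(a_i,h)$ is absent. Hence all $k$ scenarios occur, and they give $k^2$ distinct sets $\{a_i,h,d_j\}$.

(ii) Take a directed path on $k$ nodes whose last node points to each node of a set $X$ of $k$ leaves, with all weights equal to $1$. Each $C_i$ that meets $X$ has weight at most $1$, and these sets have total weight at least $(1-\varepsilon)k$. For a path node $v$ we have $\sigma(X\cup\{v\})=\sigma(\{v\})\le2k$. So the sets that meet $X$ and miss $v$ weigh at most $2\varepsilon k$. Thus $v$ lies in at least $(1-3\varepsilon)k$ sets. ∎

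From now on we consider the LTM. Define a Markov chain that moves from $u$ to $v$ with probability $P(u,v)=b_{vu}$ and dies with the remaining probability. The *trajectory* of $u$ is the sequence of nodes visited from $u$, stopped at death or just before the first repeated node. As a set, it has the law of $\mathcal R(\mathcal G^\omega,u)$. If $R$ is the trajectory of a uniformly random node, then
$$\sigma(S)=n\Pr(R\cap S\neq\emptyset),\qquad F(y)=n\,\mathbb E\min\{1,y(R)\}.$$

The *weight* $P(\alpha)$ of a walk $\alpha$ is the product of its transition probabilities. A *path* is a walk with distinct nodes. An *$S$-path* is a path whose last node is its only node in $S$. Thus $\sigma(S)$ is the total weight of all $S$-paths. We put $f(v)=\sigma(\{v\})\in[1,n]$.

Let $\varepsilon\in(0,1/2)$. By adding isolated nodes with $y_v=0$, we may assume that $n\ge1/\varepsilon$ and that $n$ exceeds any given constant. Put $L=\ln n$. *With high probability* (w.h.p.) means with failure probability at most $n^{-c}$ for any prescribed constant $c$, on which the other constants may depend. We write $c_0$ and $C$ for sufficiently small and sufficiently large positive constants, which may differ between occurrences.

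## 3 Two presolving methods

By the Chernoff bound, $O(nL)$ sampled trajectories estimate all values $f(v)$ within a factor $\sqrt2$ w.h.p. Rounding gives powers of two $\phi(v)\ge1$ with
$$\phi(v)\le f(v)\le4\phi(v).$$
We fix these numbers. We also introduce a root $o\notin\mathcal V$ and put $\phi(o)=n$.

### 3.1 Path aggregation

A *system* $\nu$ consists of a set $U\subseteq\mathcal V$ of *hubs* and, for every $u\in U\cup\{o\}$, a probability distribution $\nu_u$ on *moves*. A move is a sequence of distinct nodes of which only the last may be a hub. It is *terminal* if it contains no hub. Moves of the root are nonempty.

The trajectory $R_\nu$ is generated as follows. Draw a move from $\nu_o$. Whenever the sequence ends at a hub $u$, append a move drawn from $\nu_u$. Stop after a terminal move, or just before the first repeated node. Each hub is used at most once.

The network is itself a system with $U=\mathcal V$. Its root chooses a uniformly random node. The hub $u$ chooses the one-node move $(v)$ with probability $P(u,v)$, and the empty move otherwise.

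For $U'\subseteq U$, the *induced system* $\nu^{U'}$ has hub set $U'$. To draw from $\nu^{U'}_u$, generate a sequence as above, beginning with a draw from $\nu_u$ and not listing $u$ at the start. In addition, stop just after the first node of $U'$. Inducing does not change the law of $R_\nu$, and $(\nu^{U'})^{U''}=\nu^{U''}$ for $U''\subseteq U'$.

> **Path aggregation (PA).** Given $U'\subseteq U$, take $U'$ as the new hub set. For each $u\in U'\cup\{o\}$, use the empirical distribution of $N_0$ independent draws from $\nu_u^{U'}$.

### 3.2 Level resampling

The PA creates too many moves, and the second method thins them out. The *level* of a move $m$ of $u$ is the minimum of $\phi$ over $u$ and the nodes of $m$. It is a power of two in $[1,n]$.

> **Level resampling (LR).** Given a level $\lambda$, let $\tau_u$ be the probability that a move of $u$ has level $\lambda$. If $\tau_u>0$, let $\kappa_u$ be the conditional law of such a move. For each such $u\in U\cup\{o\}$, keep $\tau_u$ and replace $\kappa_u$ by the empirical distribution $\hat\kappa_u$ of
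> $$N_u=\lceil D(1+\phi(u)\tau_u/\lambda)\rceil$$
> independent draws.

### 3.3 The reduced formulation

The parameters are
$$\delta=\frac1{\lceil5/\varepsilon\rceil},\qquad q=\frac2{\delta^2},\qquad \zeta=\frac{\delta^3}{288},\qquad J=\lceil CL\rceil,$$
$$\eta=\frac{\zeta}{qJ(2+\log_2n)},\qquad N_0=\lceil n^7/\eta^2\rceil,\qquad D=\lceil CL^{10}/\eta^4\rceil.$$

> **Algorithm 1.** Start from the network, with $U_0=\mathcal V$. For $j=1,\dots,J$:
> 1. Form $U_j$ by keeping each node of $U_{j-1}$ independently with probability $1/2$.
> 2. Apply the PA with hub set $U_j$.
> 3. Apply the LR once for each level. Let $\mathcal M_j$ be the list of surviving moves.

W.h.p. $U_J=\emptyset$, so the final system is a distribution $\nu_o$ on $\mathcal M_J$. Let $\mathcal M_0$ consist of the one-node moves. We shall see that each $m\in\mathcal M_j$ is the concatenation of a short list $\operatorname{ch}(m)$ of moves from earlier rounds. The reduced formulation is
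$$\begin{aligned}\hat F(y)=\max_{x,s,z}\ \ &(1-\delta)\,n\sum_{m\in\mathcal M_J}\nu_o(m)z_m-\zeta\sum_{v\in\mathcal V}\phi(v)x_v\\ \text{s.t.}\ \ &z_m\le s_m,\quad z_m\le1,&&m\in\mathcal M_J,\\ &s_m=\textstyle\sum_{m'\in\operatorname{ch}(m)}s_{m'},&&m\in\mathcal M_1\cup\dots\cup\mathcal M_J,\\ &s_{(v)}=x_v,\quad 0\le x_v\le y_v,&&v\in\mathcal V.\end{aligned}\tag{2}$$
The variables $x,s,z$ are continuous, so the seed variables $y$ remain the only integer variables of the IMP.

**Theorem 3.1.** *For every LTM network, Algorithm 1 runs in polynomial time, and the following statements hold w.h.p. Formulation (2) has $O(n\varepsilon^{-20}\log^{22}n)$ variables, constraints and nonzeros, with coefficients of $O(\log n)$ bits. Moreover,*
$$(1-\varepsilon)F(y)\le\hat F(y)\le F(y)\qquad\text{for all }y\in[0,1]^{\mathcal V}.$$
*In particular, $(1-\varepsilon)\sigma(S)\le\hat F(\mathbf 1_S)\le\sigma(S)$ for all $S\subseteq\mathcal V$.*

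Every $y_v$ must occur in any such formulation, so $\Omega(n)$ nonzeros are necessary.

The proof explains the penalty term in (2). The sampling error at $x$ is controlled by $\sum_v\phi(v)x_v$, which is large when the seeds are highly redundant. Under the LTM, redundant seeds can be dropped at little loss. The constraints $x\le y$ let the LP drop them itself.

## 4 Theoretical analysis

### 4.1 Loops and loads

Let $\gamma=(\gamma_0,\dots,\gamma_k)$ be a $T$-path. For $i<k$, an *$i$-loop* is a closed walk of positive length at $\gamma_i$ that has no internal visit to $\gamma_i$ and avoids $T\cup\{\gamma_0,\dots,\gamma_{i-1}\}$. Let $\rho_i(\gamma)$ be the total weight of the $i$-loops.

**Lemma 4.1.** *(i) Insert a finite sequence of $i$-loops at each $\gamma_i$. The resulting walk determines $\gamma$ and the inserted loops. Moreover,*
$$\sum_\gamma P(\gamma)\exp\Big(\sum_i\rho_i(\gamma)\Big)\le n.$$
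*(ii) Let $\alpha$ be a path that avoids $T$ and ends at $u$, and let $\beta$ be a $T$-path starting at $u$. If $\alpha$ and $\beta$ share only $u$, then $\alpha\beta$ is a $T$-path. Otherwise, $\alpha\beta$ is a $T$-path with exactly one inserted loop.*

*Proof.* (i) The $0$-loops form the part of the walk up to its last visit to $\gamma_0$, and the next node is $\gamma_1$. Repeating this argument recovers everything. The resulting walks meet $T$ only at their end. For a fixed starting node they describe disjoint events, so their total weight is at most $1$. Sum over the starting nodes and use $\sum_{j\ge0}\rho^j\ge e^\rho$.

(ii) Let $z$ be the first node of $\alpha$ that lies on $\beta$. Follow $\alpha$ up to $z$ and then follow $\beta$ from $z$. This is a $T$-path. If $z\ne u$, the omitted part goes from $z$ to $u$ along $\alpha$ and back along $\beta$. By the choice of $z$, it is a loop of the required kind. ∎

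For a system $\nu$ and $U'\subseteq U$, define the *load* of a node $w$ by
$$\ell_\nu(U',w)=\sum_{u\in U'\cup\{o\}}\phi(u)\,\nu^{U'}_u(\text{the move contains }w).$$
Note that $\ell_\nu(\emptyset,w)=n\Pr(w\in R_\nu)$.

**Lemma 4.2.** *In the original network, $\ell(U',w)\le4(3+L)\phi(w)$ for all $U'$ and $w$.*

*Proof.* The root contributes at most $f(w)$. Since $\phi(u)\le f(u)$, the hubs contribute at most the total weight of the following walks $\alpha\beta$. Here $\alpha$ is a path ending at some $u\in U'$. The walk $\beta$ goes from $u$ to $w$, its nodes after the first are distinct, and its internal nodes lie outside $U'$. The walk $\alpha\beta$ determines $u$ as its last node of $U'$ before the final position, so no walk is counted twice.

If $w\in\alpha$, then $\alpha\beta$ is a $\{w\}$-path followed by a first return to $w$. These walks weigh at most $f(w)$ in total.

If $w\notin\alpha$, Lemma 4.1(ii) bounds the total weight by $\sum_\gamma P(\gamma)(1+\sum_i\rho_i(\gamma))$, where the sum is over $\{w\}$-paths. By Lemma 4.1(i) and Jensen's inequality, this is at most $f(w)(1+\ln(n/f(w)))$.

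Adding the three terms and using $f\le4\phi$ proves the claim. ∎

### 4.2 Nearly additive cores

Let $e_T(v)$ be the probability that the trajectory of $v$ misses $T$. We first show that $T$ can replace $S$ when the nodes of $S$ are likely to be activated by $T$. This needs an argument, because a trajectory that arrives at $v$ may later be stopped by its own past.

**Lemma 4.3.** *Let $T\subseteq S$, and let $Q=\sum_\alpha P(\alpha)\,e_T(v_\alpha)$, where $\alpha$ ranges over the $S$-paths and $v_\alpha$ is the last node of $\alpha$. Then*
$$\sigma(S)-\sigma(T)\le Q+\sqrt{2Q\,\sigma(T)}.$$

*Proof.* A trajectory that meets $S$ but not $T$ begins with an $S$-path $\alpha$ with $v_\alpha\notin T$. Regard the subsequent steps of the chain as a new trajectory of $v_\alpha$. The case in which this new trajectory misses $T$ contributes at most $Q$.

Otherwise the new trajectory begins with a $T$-path $\beta$, and $\beta$ must meet $\alpha$ in a node other than $v_\alpha$. By Lemma 4.1(ii), $\alpha\beta$ is a $T$-path $\gamma$ with one inserted loop. Call the loops that arise in this way *special* for $\gamma$ at their position. Let $\Lambda(\gamma)$ be their total weight over all positions. The walk $\alpha\beta$ determines $\alpha$, so this case contributes $\sum_\gamma P(\gamma)\Lambda(\gamma)$.

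Now insert into $\gamma$ a special $i$-loop and then a special $j$-loop, where $i\le j$. By Lemma 4.1(i), the resulting walks are distinct. Their total weight is at least $\frac12\sum_\gamma P(\gamma)\Lambda(\gamma)^2$.

Each of these walks begins with an $S$-path $\alpha$ that ends inside the first loop. The remainder starts at $v_\alpha$, meets $T$ only at its end, and visits $\gamma_j$ twice before that. For fixed $\alpha$, these remainders describe disjoint events. Each of these events implies that the trajectory of $v_\alpha$ misses $T$. Hence $\sum_\gamma P(\gamma)\Lambda(\gamma)^2\le2Q$. Since $\sum_\gamma P(\gamma)=\sigma(T)$, the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.4.** *For every $S\subseteq\mathcal V$ and $\delta\in(0,1)$ there is $T\subseteq S$ with*
$$\sigma(T)\ge(1-\delta)\sigma(S),\qquad \sum_{v\in T}\sigma(\{v\})\le72\,\sigma(S)/\delta^2.$$

*Proof.* Assume $S\ne\emptyset$ and put $\delta_0=\delta^2/24$. For $\pi\in[0,1]^S$, let $T$ contain each $v\in S$ independently with probability $\pi_v$. Put $\bar e_v(\pi)=\mathbb E\,e_{T\setminus\{v\}}(v)$.

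Consider the continuous map that replaces each $\pi_v$ by the projection of $\pi_v+\bar e_v(\pi)-\delta_0$ onto $[0,1]$. By Brouwer's theorem it has a fixed point. At this point, $\bar e_v>\delta_0$ implies $\pi_v=1$, and $\bar e_v<\delta_0$ implies $\pi_v=0$. Therefore
$$\mathbb E\,e_T(v)=(1-\pi_v)\bar e_v\le\delta_0,\qquad \pi_v\le\pi_v\bar e_v/\delta_0.$$
The first inequality gives $\mathbb EQ\le\delta_0\sigma(S)$.

Suppose that a trajectory reaches $v\in T$ and that the new trajectory starting there misses $T\setminus\{v\}$. Then $v$ is the last node of $T$ on the original trajectory. These events are disjoint for different $v$, so
$$\sum_{v\in T}f(v)\,e_{T\setminus\{v\}}(v)\le\sigma(T)\le\sigma(S).$$
Taking expectations and using the second inequality gives $\mathbb Ef(T)\le\sigma(S)/\delta_0$.

By Markov's inequality, some $T$ satisfies both $Q\le3\delta_0\sigma(S)$ and $f(T)\le3\sigma(S)/\delta_0$. For this $T$, Lemma 4.3 bounds the loss by $(\delta^2/8+\delta/2)\sigma(S)\le\delta\sigma(S)$. ∎

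We call $T$ a *core* of $S$. Cores also exist for fractional points.

**Lemma 4.5.** *For every $y\in[0,1]^{\mathcal V}$ and $\delta\in(0,1/2]$ there is $x$ with $0\le x\le y$ such that*
$$F(x)\ge(1-2\delta)F(y),\qquad \sum_vf(v)x_v\le144F(y)/\delta^2.$$

*Proof.* By continuity and compactness, we may assume that $ky$ is integral for some positive integer $k$. Put $y^0=y$. For $j=1,\dots,k$, let $S_j$ be the support of $y^{j-1}$, let $T_j$ be a core of $S_j$, and put $y^j=y^{j-1}-\mathbf 1_{T_j}/k$. Let $x=y-y^k$.

Any set $R$ meets at most $k\min\{1,y(R)\}$ of the sets $T_j$. Hence
$$\sum_j\sigma(S_j)\le2\sum_j\sigma(T_j)\le2kF(y).$$
Together with Lemma 4.4, this gives the second inequality.

Let $d(R)$ be the number of indices $j$ for which $R$ meets $S_j$ but not $T_j$. If $R$ misses some $S_j$, then $x(R)=y(R)$. Otherwise $x(R)\ge1-d(R)/k$. In both cases,
$$\min\{1,x(R)\}\ge\min\{1,y(R)\}-d(R)/k.$$
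Taking expectations gives $F(y)-F(x)\le\frac1k\sum_j(\sigma(S_j)-\sigma(T_j))\le2\delta F(y)$. ∎

### 4.3 The error of one presolving step

We use one concentration inequality several times. A *query process* has finitely many *sites*, which hold independent random answers with finitely supported laws. Depending on the answers seen so far, the process stops or queries a site that it has not yet queried. A *target* is a rule that, on the basis of these answers, may stop the process and declare success.

Fix a scale $Z>0$. The *weight* of a site is $Z$ times the probability that it is queried. The *value* $\Phi$ of a target is $Z$ times the probability of success.

Some sites are *active*. The law of each active site $s$ is replaced, independently, by the empirical law of $N_s$ draws. This changes $\Phi$ to $\hat\Phi$. A target is *$h$-bounded* if the conditional probability of success, just after any answer of an active site, is at most $h$. This must hold for all laws of the active sites on their original supports. Every target is $1$-bounded.

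**Lemma 4.6.** *Let $\sum_sN_s\le n^{O(1)}$. Suppose that there are numbers $a>0$ and $\psi_s\ge CaL^2$ such that each active site $s$ has weight at most $\psi_s$ and $N_s\ge\psi_s/a$. Then there is an event $\mathcal E$ of high probability, not depending on the target, with the following property. For every $h$-bounded target with $\Phi\le\Phi^*$ and every $\theta\in(0,1]$,*
$$\Pr\big(\mathcal E\text{ and }|\hat\Phi-\Phi|\ge\theta\Phi^*\big)\le2\exp\Big(-\frac{c_0\theta^2\Phi^*}{ahL}\Big).$$

The proof is in Appendix A.

Condition on the sets $U_0,\dots,U_J$, with $U_J=\emptyset$. Let $\mathcal U$ be the family of the $O(L^2)$ sets $\{v\in U_j:\phi(v)\ge\lambda\}$. It contains $\emptyset$ and all $U_j$. A system with hub set $U=U_j$ is *$A$-loaded* if $\ell_\nu(U',w)\le A\phi(w)$ for all $w$ and all $U'\in\mathcal U$ contained in $U$.

A *test* is a pair $(x,t)$ with $x\in\{0,\dots,q\}^{\mathcal V}$ and $t\in\{1,\dots,q\}$. Its value is
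$$\sigma_\nu(x,t)=n\Pr(x(R_\nu)\ge t).$$

**Proposition 4.7.** *Let $\nu$ be $A$-loaded, where $1\le A=O(L)$. Let $\hat\nu$ result from one PA or LR step of Algorithm 1. Then w.h.p. $\hat\nu$ is $(1+\eta)A$-loaded, and all tests satisfy*
$$|\sigma_{\hat\nu}(x,t)-\sigma_\nu(x,t)|\le\eta\,\phi(\operatorname{supp}x).\tag{3}$$

*Proof.* **The PA.** Inducing changes neither the tests nor the loads for subsets of the new hub set. Each of these quantities is affine in every single $\nu_u$, since each hub is used at most once. Passing to independent empirical laws is therefore unbiased.

There are at most $2nN_0$ draws, and changing one of them changes each quantity by at most $2n^2/N_0$. By the bounded differences inequality [15], a deviation of $\eta$ has probability at most $2e^{-n^2/4}$. There are $e^{O(nL)}$ quantities, and $\phi\ge1$. A union bound proves the claim for the PA.

**The LR at level $\lambda$.** Call a node *large* if its $\phi$-value is at least $\lambda$, and *small* otherwise. Let $B\in\mathcal U$ be the set of large hubs. Moves of level $\lambda$ start in $B\cup\{o\}$, contain only large nodes, and are either terminal or end in $B$.

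Represent a draw from $\nu_u$ by two sites. Site $u$ returns either a move of another level or, with probability $\tau_u$, a token. After a token, site $u^*$ returns a move with law $\kappa_u$. Put $\phi(u^*)=\lambda+\phi(u)\tau_u$. The LR resamples exactly the starred sites, with $N_u\ge D\phi(u^*)/\lambda$.

*Step 1: loads.* Fix $U'$ and $w$, and let $Z=\phi(U'\cup\{o\})$. Consider the process that picks $u\in U'\cup\{o\}$ with probability $\phi(u)/Z$ and then generates a move of $\nu^{U'}_u$. It succeeds when this move reaches $w$. The value is $\ell_\nu(U',w)\le\Phi^*:=A\phi(w)$.

For a hub $u$, the weight of $u^*$ is at most $(\phi(u)+\ell_\nu(U',u))\tau_u\le2A\phi(u^*)$. The same final bound holds for $o^*$. So Lemma 4.6 applies with $\psi_{u^*}=2A\phi(u^*)$ and $a=2A\lambda/D$.

If $w$ is large, take $h=1$. If $w$ is small, success after a starred answer requires some $v\in B$ to generate, from unqueried sites, a move of $\nu_v^B$ that reaches $w$. Whatever the starred laws are, this has probability at most
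$$\sum_{v\in B}\nu^B_v(\text{the move contains }w)\le\ell_\nu(B,w)/\lambda\le A\phi(w)/\lambda.$$
In both cases the target is $h$-bounded with $\lambda h\le A\phi(w)$.

With $\theta=\eta$, the bound of Lemma 4.6 is at most $2\exp(-c_0\eta^2D/(AL))$. A union bound over $U'$ and $w$ shows that $\hat\nu$ is $(1+\eta)A$-loaded w.h.p.

*Step 2: a ghost sample.* Fix a power of two $W\le n^2$, and consider the tests with $W\le\phi(\operatorname{supp}x)<2W$. Such a test can involve many small nodes, so a direct union bound is too weak. We use a second sample, for the analysis only, to describe each test briefly.

Pass to the induced system on $B$. The level-$\lambda$ moves are unchanged by this. Every other induced move continues only through small hubs, whose moves are not resampled. So the trajectory is generated by sites $u\in B\cup\{o\}$, each returning a token or an induced move, together with the starred sites. We use the scale $Z=n$.

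Put
$$\xi=c_0\eta^2/L^4,\qquad\mu=\xi\min\{\lambda,W\}.$$
The *ghost sample* replaces the law of each unstarred site $u$ by the uniform law on $\lceil\phi(u)/\mu\rceil$ labelled independent draws. It is independent of the LR.

Let the starred laws be either $\kappa$ or a fixed outcome $\hat\kappa$ that satisfies the conclusion of Step 1. By the load bound for $U'=\emptyset$, site $u$ has weight at most $2A\phi(u)$, and each test under consideration has value at most $4AW$. Apply Lemma 4.6 to the ghost sample, with $\psi_u=2A\phi(u)$, $a=2A\mu$ and $h=1$. We obtain two facts.

(a) For a fixed test, w.h.p. the ghost sample changes its value by less than $\eta W/3$. Indeed, with $\Phi^*=4AW$ and $\theta=\eta/(12A)$, the exponent is at least $c_0\eta^2/(A^2\xi L)$.

(b) With starred laws $\kappa$, w.h.p. every site $u^*$ has weight at most $2A\phi(u^*)$ in the ghost system. For this, use the target "$u^*$ is queried", with $\Phi^*=A\phi(u^*)\ge A\lambda$ and $\theta=1$. We call such a ghost sample *regular*.

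A *mark* of a test is a pair consisting of a ghost draw and a small node of $\operatorname{supp}x$ contained in that draw. The expected number of marks is at most
$$\frac2\mu\sum_{w\in\operatorname{supp}x}\ell_\nu(B,w)\le\frac{4AW}\mu.$$
Markov's inequality gives a third fact.

(c) A fixed test has at most $40AW/\mu$ marks with probability at least $9/10$.

The support also contains at most $2W/\lambda\le2W/\mu$ large nodes, and it contains none if $W<\lambda$.

*Step 3: descriptions.* Fix a regular ghost sample and put $k=42AW/\mu$. A *description* consists of a threshold $t\le q$ and at most $k$ entries, each carrying a number in $\{1,\dots,q\}$. An entry is either a pair consisting of a ghost draw and a small node in it, or a large node. Large nodes are allowed only if $W\ge\lambda$.

A description defines a target, which succeeds once the numbers of the entries met along the trajectory total at least $t$. There are $e^{O(kL)}$ descriptions. In the ghost system, a test with at most $40AW/\mu$ marks coincides with a description, whatever the starred laws are.

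If $W\ge\lambda$, take $h=1$. If $W<\lambda$, starred moves contain no entry. Success after a starred answer then requires a hub to return one of at most $k$ specified draws, each of which has probability at most $\mu/\lambda$. Thus every description is $h$-bounded with
$$\lambda h\le42A\min\{\lambda,W\}.$$

Apply Lemma 4.6 to the LR in this ghost system, with $\psi_{u^*}=2A\phi(u^*)$ and $a=2A\lambda/D$. Consider a description of value at most $\Phi^*=5AW$. The probability that $\mathcal E$ holds and its value changes by at least $\eta W/3$ is at most
$$2\exp\Big(-\frac{c_0\eta^2WD}{A^3L\min\{\lambda,W\}}\Big)=2\exp\Big(-\frac{c_0\eta^2\xi D}{42A^4L^2}\,kL\Big).$$
Since $A=O(L)$ and $D\ge CL^{10}/\eta^4$, the coefficient of $kL$ is an arbitrarily large constant. We can therefore take a union bound over all descriptions.

Let $\mathcal B$ be the event that the ghost sample is regular and that the LR changes the value of some description of value at most $5AW$ by at least $\eta W/3$. We have shown that $\Pr(\mathcal B)\le n^{-c}$.

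*Step 4: removing the ghost sample.* Fix an outcome of the LR that satisfies the conclusion of Step 1 but violates (3) for some test in the present class. Fix that test. With probability at least $1/2$ over the ghost sample, (b) and (c) hold, and (a) holds for both $\kappa$ and $\hat\kappa$. The description of the test then has value at most $5AW$, and the LR changes it by at least $\eta W/3$. So $\mathcal B$ occurs.

Such outcomes of the LR therefore have probability at most $2\Pr(\mathcal B)$. A union bound over the $O(L)$ values of $W$ finishes the proof, since the case $x=0$ is trivial. ∎

### 4.4 Proof of Theorem 3.1

Algorithm 1 makes at most $J(2+\log_2n)$ steps. By Lemma 4.2 and Proposition 4.7, w.h.p. all its systems are $8(3+L)$-loaded, and the final system $\nu$ satisfies
$$|\sigma_\nu(x,t)-n\Pr(x(R)\ge t)|\le(\zeta/q)\,\phi(\operatorname{supp}x)\tag{4}$$
for all tests. Every step handles polynomially many sequences of length at most $n$, so the running time is polynomial.

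**Size.** The LR at one level does not change the probabilities $\tau_u$ of the other levels. The reciprocal of the level of a move $m$ of $u$ is at most $1/\phi(u)+\sum_{w\in m}1/\phi(w)$. Summing $N_u$ over all hubs and levels, with loads taken just after the PA, gives
$$|\mathcal M_j|\le(D+1)(n+1)(1+\log_2n)+D\Big(n+1+\sum_w\frac{\ell(U_j,w)}{\phi(w)}\Big)=O(DnL).$$

Each move drawn by the PA in round $j$ is a prefix of a concatenation of moves from round $j-1$. The system of round $j-1$ is independent of $U_j$ given $U_{j-1}$. The intermediate hubs of the concatenation are distinct, and each lies in $U_j$ with probability $1/2$. So the concatenation needs more than $k$ pieces with probability at most $2^{-k}$. W.h.p., all draws in all rounds therefore use $O(L)$ pieces.

Any prefix of a move of round $j$ thus consists of $O(L)$ whole moves of round $j-1$, followed by a prefix of one more. By induction, it consists of $O(Lj)$ whole moves of earlier rounds. This defines $\operatorname{ch}(m)$, with $|\operatorname{ch}(m)|=O(L^2)$. The nodes of a move are distinct, so (2) forces $s_m=x(m)$.

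The number of nonzeros is $O(J\cdot DnL\cdot L^2)=O(DnL^4)$. Since $\eta=\Theta(\varepsilon^5/L^2)$, this is $O(n\varepsilon^{-20}L^{22})$. Each final probability is an integer multiple of $1/(N_0N_o)$, where $N_o$ is the number of draws at its level. All coefficients therefore have $O(\log n)$ bits.

**Accuracy.** Put
$$\tilde F(x)=n\sum_m\nu_o(m)\min\{1,x(m)\},\qquad\langle\phi,x\rangle=\sum_v\phi(v)x_v.$$
If $qx$ is integral, then $\min\{1,x(R)\}=\frac1q\sum_{t=1}^q\mathbf 1[qx(R)\ge t]$. In that case (4) gives
$$|\tilde F(x)-F(x)|\le\zeta\langle\phi,x\rangle.\tag{5}$$

For general $x\in[0,1]^{\mathcal V}$, round each coordinate independently and without bias to an adjacent multiple of $1/q$. Call the result $\tilde x$. For a fixed set $R$, the variable $X=\tilde x(R)$ has mean $r=x(R)$ and variance at most $r/q$. Using $\mathbb E|X-1|\le\sqrt{r/q+(r-1)^2}$, we obtain
$$0\le\min\{1,r\}-\mathbb E\min\{1,X\}\le\tfrac12\Big(\sqrt{r/q+(r-1)^2}-|r-1|\Big)\le\delta\min\{1,r\}.$$
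For the last inequality, bound the preceding expression by $\frac12\sqrt{r/q}$ when $1/2\le r\le2$, and by $r/(4q|r-1|)$ otherwise.

Taking expectations in (5) for $\tilde x$ now yields
$$(1-\delta)\tilde F(x)\le F(x)+\zeta\langle\phi,x\rangle,\qquad(1-\delta)F(x)\le\tilde F(x)+\zeta\langle\phi,x\rangle.$$
By construction,
$$\hat F(y)=\max_{0\le x\le y}\big[(1-\delta)\tilde F(x)-\zeta\langle\phi,x\rangle\big].$$
The first inequality and the monotonicity of $F$ give $\hat F(y)\le F(y)$. For the lower bound, take $x$ from Lemma 4.5. The second inequality and $\phi\le f$ give
$$\hat F(y)\ge(1-\delta)^2F(x)-2\zeta\langle\phi,x\rangle\ge\Big((1-\delta)^2(1-2\delta)-\frac{288\zeta}{\delta^2}\Big)F(y)\ge(1-5\delta)F(y).$$
Since $5\delta\le\varepsilon$, the theorem follows. ∎

## 5 Extensions

Algorithm 1 does not use the constraints on the seeds. One presolved formulation therefore serves all of the following problems.

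**Corollary 5.1.** *When the conclusion of Theorem 3.1 holds, the following statements are true.*

*(i) For every nonempty compact $\mathcal Y\subseteq[0,1]^{\mathcal V}$, we have $(1-\varepsilon)\max_{\mathcal Y}F\le\max_{\mathcal Y}\hat F\le\max_{\mathcal Y}F$. Every maximizer of $\hat F$ over $\mathcal Y$ is $(1-\varepsilon)$-optimal for $F$.*

*(ii) Let $\sigma_0\le n$, and let $S$ minimize a given cost function subject to $\hat F(\mathbf 1_S)\ge(1-\varepsilon)\sigma_0$. Then $\sigma(S)\ge(1-\varepsilon)\sigma_0$, and $S$ costs no more than any set of influence at least $\sigma_0$.*

*Proof.* Both statements follow from $(1-\varepsilon)F\le\hat F\le F$. ∎

Part (i) covers cardinality, knapsack and group constraints. It also covers the LP relaxation at every node of a search tree that branches on $y$, even if the node is chosen after seeing (2). Part (ii) covers seed minimization. Chance-constrained variants depend on the joint law of the reachability sets within a scenario and are not covered.

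The restriction to the LTM is necessary. The next statement is essentially the coverage lower bound of [6], and we include a short proof.

**Proposition 5.2.** *Any encoding of $n$-node ICM networks that determines a number in $[0.9\,\sigma(S),\sigma(S)]$ for every $S$ needs $\Omega(n^2)$ bits in the worst case.*

*Proof.* Take $k$ source nodes and $k$ target nodes, where $k=\Theta(n)$ is even. A greedy packing gives a family of $2^{\Omega(k)}$ sets of $k/2$ targets such that $|N'\setminus N|\ge k/8$ for distinct members $N$ and $N'$. Join each source, with probability $1$, to all nodes of one member. This gives $2^{\Omega(k^2)}$ networks.

Suppose that two of these networks assign different sets $N$ and $N'$ to a source $a$. The seed set $\{a\}\cup N$ has influence $1+k/2$ in the first and at least $1+5k/8$ in the second. Their encodings must therefore differ. ∎

## 6 Concluding remarks

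Under the LTM, the complete SMCLP and its LP relaxation can be replaced, within a factor $1-\varepsilon$, by a formulation whose size is nearly linear in the number of nodes. This holds on every network, including networks with cycles. Under the ICM, quadratic size is unavoidable. Some approximation is needed under the LTM as well, since an exact LP description constructible in polynomial time would evaluate the #P-hard function $\sigma$.

The result is theoretical. We have not optimized the exponents of $\log n$ and $1/\varepsilon$, the present parameters are too large for practical instances, and we report no computations. It remains open whether size $\tilde O(n/\varepsilon^2)$ is achievable and whether the formulation can be constructed in nearly linear time.

## Appendix A. Proof of Lemma 4.6

We use Freedman's inequality [7]. Suppose that a martingale has increments bounded by $b$ in absolute value and conditional variances that sum to at most $v$. Then it ever deviates from its initial value by at least $x$ with probability at most $2\exp(-x^2/(2v+2bx/3))$.

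**A variance bound for fixed laws.** Fix the laws of all sites and an $h$-bounded target. Let $r_s$ be the weight of site $s$, and put
$$g_s(m)=Z\Pr(s\text{ is queried and the target succeeds}\mid s\text{ holds }m).$$
Since $s$ is queried at most once, the value is affine in the law of $s$, with linear part $g_s$. For active $s$ we have $0\le g_s\le hr_s$.

Consider the martingale formed by the conditional probability of success after each query. Let $\Delta_s$ be its increment at the query of $s$, with $\Delta_s=0$ if there is no such query. The history before this query is independent of the answer held by $s$. So $g_s(m)-\mathbb Eg_s=Z\,\mathbb E[\Delta_s\mid s\text{ holds }m]$, and the Cauchy–Schwarz inequality gives
$$\operatorname{Var}(g_s)\le r_sZ\,\mathbb E\Delta_s^2.$$

Define the convex function $\chi(p)=p^2$ for $p\le h$ and $\chi(p)=2hp-h^2$ for $p\ge h$. Applied to the martingale, it gives a submartingale. At an active query, the martingale lies in $[0,h]$ both before and after the answer. The expected increase of $\chi$ at that query is therefore $\mathbb E\Delta_s^2$. The martingale ends in $\{0,1\}$, and $\chi(1)\le2h$. Hence
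$$\sum_{s\text{ active}}Z\,\mathbb E\Delta_s^2\le2h\Phi.\tag{6}$$

**Revealing the draws.** Reveal the $M=\sum_sN_s$ draws in uniformly random order. At time $t$, give each active site the conditional expectation $\nu_s^t$ of its empirical law. Let $\Phi_t$ be the value under these laws. By affinity, $\Phi_t$ is a martingale with $\Phi_0=\Phi$ and $\Phi_M=\hat\Phi$.

Stop as soon as some active site has weight above $2\psi_s$, or as soon as $|\Phi_t-\Phi|\ge\theta\Phi^*$. Before stopping, we have $r_s/N_s\le2a$ and $\Phi_t\le2\Phi^*$.

Let $\nu_s$ be the original law of $s$. Revealing a draw $m$ at $s$ changes the value by $(g_s(m)-\mathbb E_{\nu_s}g_s)/N_s$. This is at most $2ah$ in absolute value.

If $M_s$ draws at $s$ are still hidden, then $\nu_s^t\ge(M_s/N_s)\nu_s$ as measures. Therefore $(M_s/N_s)\operatorname{Var}_{\nu_s}(g_s)\le\operatorname{Var}_{\nu_s^t}(g_s)$. Applying (6) to the laws at time $t$, we bound the conditional variance of the next increment by
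$$\frac1{M-t}\sum_s\frac{M_s}{N_s^2}\operatorname{Var}_{\nu_s}(g_s)\le\frac1{M-t}\sum_s\frac{r_s}{N_s}\,Z\,\mathbb E\Delta_s^2\le\frac{8ah\Phi^*}{M-t}.$$
These bounds sum to at most $8ah\Phi^*(1+\ln M)=O(ah\Phi^*L)$. By Freedman's inequality, the stopped martingale reaches a deviation of $\theta\Phi^*$ with probability at most $2\exp(-c_0\theta^2\Phi^*/(ahL))$.

**The event $\mathcal E$.** Let $\mathcal E$ be the event that every active site has weight at most $2\psi_s$ at all times. It does not depend on the target. On $\mathcal E$ the first stopping rule never applies, which gives the stated inequality.

It remains to bound the probability that $\mathcal E$ fails. Apply the bound for the stopped martingale to each target "$s$ is queried", with $\Phi^*=\psi_s$ and $\theta=h=1$. A site that first exceeds its bound has deviated from its initial weight by at least $\psi_s$. So $\mathcal E$ fails with probability at most
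$$\sum_s2\exp\big(-c_0\psi_s/(aL)\big)\le2M\exp(-c_0CL),$$
which is at most $n^{-c}$ when $C$ is large enough. ∎
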